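# Learning from N-Tuples under Unknown Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** N-tuples learning trains a binary classifier from groups of instances whose hidden labels satisfy a known constraint. Existing risk estimators assume that candidate groups are independent draws from the test population, and they use only the marginal distribution at each position. This paper asks what can be learned when an unknown feature-dependent mechanism assembles the groups, so that these marginals may be arbitrary. We answer the question for every constraint and every interaction pattern of the mechanism. Split the constraint into indecomposable blocks. The class posterior is identified, up to an explicit symmetry group of dimension at most one, exactly when some block lies in no single interaction. It is uniformly learnable up to symmetry, with no model of the mechanism, exactly when some block lies in no connected component of the interactions. In that case, a risk that swaps members between tuples attains error $O(\sqrt{D\log n/n})$ from $n$ tuples for a well-specified class of pseudo-dimension $D$. Otherwise, no sample size beats coin tossing in the worst case. For the four standard constraints with $N\ge3$, at most a global sign remains undetermined.

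**Index Terms:** Weakly-supervised learning, N-tuples learning, selection bias, identifiability, estimation error bound.

## I. Introduction

Several weakly-supervised methods replace individual labels with a statement about a group, such as "these two instances are similar" [2], [4] or "the first is more positive than the second" [3]. Huang, Li, Hua and Yang [1] unified such problems by requiring the labels of an $N$-tuple to lie in an arbitrary set $\mathcal Y^{\rm sub}\subset\{\pm1\}^N$. In their model, $N$ independent examples are drawn and kept if their labels satisfy the constraint. The risk is then rewritten using the $N$ marginals of the tuple, unlabeled data and the class prior.

Real groups are seldom assembled this way. Items in a production batch resemble one another, and a fraud investigator examines transactions that already look suspicious. The label constraint still holds, but the marginals no longer follow the model. In fact, when the posterior log-odds are bounded, reweighting each position separately can produce any marginals equivalent to the population density [10, Theorem 1]. Only the dependence between members can still be informative. We therefore ask: *which constraints survive which selection mechanisms?*

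Selection bias has been studied in positive-unlabeled (PU) learning, under order assumptions [5] or restrictions on the propensity [6], [7]. Identifiability results for multi-view and grouped mixtures [8], [9] assume independence given the latent class, which selection destroys. Conditional likelihoods remove unknown marginal factors from parametric dependence models [10], [11], but they do not say whether the remaining dependence determines a classifier. To our knowledge, the question has not been treated for N-tuples. Table I summarizes our answer.

**Table I.** The three regimes. The examples are selection factors for a triplet forming one block.

| Position of the blocks | Example | Posterior identified up to symmetry | Uniformly learnable with no selection model |
|---|---|---|---|
| Some block meets two components | $s_{12}\,s_3$ | yes | yes |
| None does, but some block lies in no single interaction | $s_{12}\,s_{23}\,s_{13}$ | yes | no |
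| Every block lies in an interaction | $s_{123}$ | no | no |

The contributions are the following.

- **Identification.** We determine all posteriors compatible with the tuple distribution, with no smoothness or parametric assumption (Theorem 1). A rank test decides whether the symmetry group is finite (Theorem 2).
- **Learnability.** We give an estimator that needs no selection model, class prior or unlabeled data, and bound its error (Theorem 3). No other estimator can uniformly reduce the ambiguity it leaves (Theorem 4).
- **Specific tasks and correction.** We compute the ambiguity for the four tasks of [1]. In the middle regime, a selection model of finite complexity restores learning (Theorem 5).

Several tools are borrowed. Swapping coordinates to cancel nuisance factors comes from [10], [11], and Section V adapts noise-contrastive estimation [12]. The symmetries are changes of basis familiar from holographic algorithms [13]. Rough random nuisance functions appear in the impossibility arguments of [14], [15]. The main new ingredients are the rigidity and stability lemmas and the construction behind Theorem 4.

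## II. Preliminaries

Let $p$ be the feature density on a Euclidean space $\mathcal X$, and let $\sigma(t)=1/(1+e^{-t})$. A *score* is a measurable function $g:\mathcal X\to\mathbb R$. The true score $g^*$ is defined by $p(y=+1\mid x)=\sigma(g^*(x))$.

**Throughout, $g^*(X)$ is finite and has no atoms when $X\sim p$.** Some condition of this kind is needed, since a constant posterior creates no dependence between members.

Write $\|\cdot\|$ for the $L_2$ norm under $p$ or its products, and $R(g)$ for the error rate of $\operatorname{sign}g$. The standard plug-in inequality gives
$$R(g)-R(g^*)\le 2\,\mathbb E|\sigma(g)-\sigma(g^*)|\le\tfrac12\|g-g^*\|.\tag{1}$$

For a nonempty constraint $\mathcal Y^{\rm sub}$, define
$$G(r)=\sum_{y\in\mathcal Y^{\rm sub}}\ \prod_{j:\,y_j=+1}r_j,\qquad \Phi(t)=\log G(e^{t_1},\dots,e^{t_N}),\qquad F(t)=\frac{e^{\Phi(t)}}{\prod_j(1+e^{t_j})}.$$
Thus $F(t)$ is the probability that independent labels with log-odds $t$ satisfy the constraint. We write $g(\bar x)=(g(x_1),\dots,g(x_N))$.

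The *blocks* are the parts of the finest partition of $[N]$ for which $\mathcal Y^{\rm sub}=\prod_B\mathcal Y_B$. Correspondingly, $G=\prod_BG_B$ and $F=\prod_BF_B$.

If $|B|\ge2$, then **$G_B$ is irreducible over $\mathbb C$ and involves every variable of $B$.** Indeed, the factors of a multiaffine polynomial use disjoint variables, so a factorization would split $\mathcal Y_B$. A missing variable would be a constant label, which also splits off.

## III. Generalized Framework

### A. Generation Process of Training Data

Let $\mathcal H$ be a family of subsets covering $[N]$, called *interactions*. An *$\mathcal H$-selection* is a function
$$s(\bar x)=\prod_{E\in\mathcal H}s_E(x_E)$$
with arbitrary positive measurable factors. The learner knows $\mathcal Y^{\rm sub}$ and $\mathcal H$, but not $s$. It receives $n_b$ independent tuples from
$$p_{g^*,s}(\bar x)=\frac1Z\,s(\bar x)\,F(g^*(\bar x))\prod_{j=1}^Np(x_j),\tag{2}$$
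where $Z<\infty$ normalizes the density. Taking $s\equiv1$ recovers Lemma 1 of [1]. Singleton interactions bias each position separately, and larger ones make the candidates dependent.

Call $T\subseteq[N]$ *exposed* if it is contained in no $E\in\mathcal H$. Exposed sets have at least two elements. Given two copies $x_j^0,x_j^1$ of each coordinate in $T$, put
$$\Delta_T\psi=\sum_{\omega\in\{0,1\}^T}(-1)^{|\omega|}\,\psi\big((x_j^{\omega_j})_{j\in T},\,x_{[N]\setminus T}\big).$$
If $T$ is exposed, then $\Delta_T\log s=0$. So for an exposed block $B$, the data determine $\Delta_B\log G_B(e^{g^*})$.

For $|B|\ge2$, let $\Gamma_B$ be the group of real Möbius maps $m(r)=(m_{11}r+m_{12})/(m_{21}r+m_{22})$ such that
$$G_B\big((m(r_j))_{j\in B}\big)\prod_{j\in B}(m_{21}r_j+m_{22})=\lambda\,G_B(r)\quad\text{for some }\lambda\ne0.\tag{3}$$
These maps preserve $\Delta_B\log G_B$. The next lemma shows that nothing else does.

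**Lemma 1 (Rigidity).** *Let $B$ be a block with $|B|\ge2$. Let $(A,A')$ be positive random variables with $A$ atomless. Suppose that, for $2|B|$ independent copies of the pair,*
$$\Delta_B\log G_B(A)=\Delta_B\log G_B(A')\quad\text{almost surely}.$$
*Then $A'=m(A)$ almost surely for some $m\in\Gamma_B$.*

The proof is in Appendix A.

Let $\Gamma_{\mathcal H}$ be the intersection of $\Gamma_B$ over the exposed blocks, and define the orbit
$$\mathcal O_{\mathcal H}=\{g:\ e^{g}=m(e^{g^*})\text{ a.s. for some }m\in\Gamma_{\mathcal H}\}.$$
If no block is exposed, let $\mathcal O_{\mathcal H}$ be the set of all scores.

**Theorem 1.** *A score $g$ satisfies $p_{g,s'}=p_{g^*,s}$ for some $\mathcal H$-selection $s'$ if and only if $g\in\mathcal O_{\mathcal H}$.*

The proof is in Appendix B. Since $p$ is the same on both sides, unlabeled data cannot shrink this set. PU learning has only singleton blocks, so it is never identified.

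To describe the groups, let $\chi$ be the indicator of $\mathcal Y_B$, and let $w(y)$ count the positive labels. Let $\chi^\uparrow(y)$ and $\chi^\downarrow(y)$ count the words of $\mathcal Y_B$ obtained from $y$ by raising or lowering one label, respectively.

**Theorem 2.**

1. *For $|B|\ge2$, the group $\Gamma_B$ has dimension at most one. It is finite if and only if $\chi,\ w\chi,\ \chi^\uparrow,\ \chi^\downarrow$ are linearly independent on $\{\pm1\}^B$. It is infinite when $|B|=2$.*
2. *Suppose $B=[N]$, $N\ge3$, and the constraint depends only on $w$. Then $\Gamma_B$ is infinite exactly for the constraints "exactly $k$ positives", "at most one positive" and "at most one negative".*
3. *Suppose some block is exposed, $\Gamma_{\mathcal H}$ is finite, and $g^*(X)$ has support $\mathbb R$. Then $\mathcal O_{\mathcal H}=\{\pm g^*\}$ if $\mathcal Y_B=-\mathcal Y_B$ for every exposed block, and $\mathcal O_{\mathcal H}=\{g^*\}$ otherwise.*

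The proof is in Appendix C.

### B. Swap Risk Estimator

Join two positions if they share an interaction, and let $\bar{\mathcal H}$ be the partition of $[N]$ into connected components. The definitions above also apply to $\bar{\mathcal H}$. A block is exposed for $\bar{\mathcal H}$ precisely when it meets two components.

For $I\in\bar{\mathcal H}$, exchange the members in positions $I$ between two tuples, and set
$$\Lambda_{g,I}(\bar x,\bar x')=\Phi(g(\bar x))+\Phi(g(\bar x'))-\Phi(g(x'_I,x_{I^c}))-\Phi(g(x_I,x'_{I^c})).$$
The product $s(\bar x)s(\bar x')$ is unchanged by the exchange. Hence $\Lambda_{g^*,I}$ is the log-likelihood ratio of the observed arrangement to the swapped one, whatever $s$ and $p$ are.

With $n=\lfloor n_b/2\rfloor$, let $\hat g$ minimize over a class $\mathcal G$ the nonnegative risk
$$\widehat R_{\rm sw}(g)=\frac1n\sum_{i=1}^n\sum_{I\in\bar{\mathcal H}}\sigma\big(-\Lambda_{g,I}(\bar x_{2i-1},\bar x_{2i})\big)^2.\tag{4}$$

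### C. Estimation Error Bound

**Assumptions:**

- The score $g^*$ and all $g\in\mathcal G$ are bounded in absolute value by $C_g$.
- The class $\mathcal G$ has pseudo-dimension at most $D$, where $D\ge1$.
- The selection is *$\kappa$-bounded*, meaning $\kappa^{-1}\le s\le\kappa$.

We adopt the usual conventions on measurability and existence of minimizers, and take $n\ge2$.

Let $\psi=\sum_T\psi_T$ be the Hoeffding decomposition in $L_2(p^{\otimes N})$, and let $\Pi\psi$ be the sum of the components with $T$ exposed. This projection annihilates $\log s$. Define
$$\mathcal D(g)=\big\|\Pi\big(\Phi(g)-\Phi(g^*)\big)\big\|.$$

Say that *condition (S)* holds if some exposed block $B$ has a position $i$ with one of these properties:

- (a) $\{i,j\}$ is exposed for some $j\in B$;
- (b) $G_B$ stays irreducible when $r_i$ is set to any positive number.

**Lemma 2 (Stability).** *Suppose some block is exposed, and consider all scores bounded by $C_g$. If $\mathcal D(g_k)\to0$, then $\operatorname{dist}(g_k,\mathcal O_{\mathcal H})\to0$ in $L_2(p)$. Under (S),*
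$$\operatorname{dist}(g,\mathcal O_{\mathcal H})\le K\,\mathcal D(g),$$
*where $K$ depends only on $\mathcal Y^{\rm sub}$, $\mathcal H$, $C_g$ and the law of $g^*(X)$.*

The proof is in Appendix D.

**Theorem 3.** *Suppose some block meets two components. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{dist}(\hat g,\mathcal O_{\bar{\mathcal H}})\le K\left(\inf_{g\in\mathcal G}\|g-g^*\|+\sqrt{\frac{D\log n+\log(1/\delta)}{n}}\right).\tag{5}$$
*The constant depends only on $\mathcal Y^{\rm sub}$, $\mathcal H$, $C_g$, $\kappa$ and the law of $g^*(X)$.*

The proof is in Appendix E. The bound has the same order as the usual least-squares bound for $n$ labeled examples. It holds however rough the selection is.

Theorem 1 concerns $\mathcal O_{\mathcal H}$, whereas Theorem 3 concerns the possibly larger set $\mathcal O_{\bar{\mathcal H}}$. This gap cannot be closed.

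**Theorem 4.** *There is $\kappa_0=\kappa_0(N,C_g)$ with the following property. Let $g_0=g^*$ and $g_1\in\mathcal O_{\bar{\mathcal H}}$ be bounded by $C_g$. For every $n_b$ and every test $\varphi$, even one that knows $p$,*
$$\sup_s\mathbb P_{g_0,s}(\varphi=1)+\sup_s\mathbb P_{g_1,s}(\varphi=0)\ge1,$$
*where $s$ ranges over $\kappa_0$-bounded $\mathcal H$-selections. If no block meets two components, every learner has worst-case expected error at least $1/2$ over the two scores $\pm g^*$ and these selections.*

The proof is in Appendix F.

## IV. Bridging the General Results with Specific Applications

Let $N\ge3$ and $[N]\notin\mathcal H$. Each of the four constraints of [1] is a single block, which is therefore exposed.

Regard $G$ as a multilinear form in homogeneous coordinates. Call a value of $r_j$ in $\mathbb C\cup\{\infty\}$ *splitting* if substituting it leaves a form that factors. Equivalently, the remaining polynomial is reducible or omits a variable. By (3), every symmetry permutes the splitting values at each position. We also use that $c+r_jQ$ is irreducible whenever $c\ne0$ is constant and $Q\ne0$ omits $r_j$.

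### A. Case 1: N-tuples comparisons

Here $y_1\ge\dots\ge y_N$, so $G=1+r_1+r_1r_2+\dots+r_1\cdots r_N$. The splitting values are $\{0,-1\}$ at position $1$ and $\{-1,\infty\}$ at position $N$. A symmetry therefore fixes three points, and $\mathcal O_{\mathcal H}=\{g^*\}$.

### B. Case 2: N-tuples similarities

Here $G=1+\prod_jr_j$, with splitting values $0$ and $\infty$. Thus $m(r)=cr^{\pm1}$, and (3) gives $c^N=1$. Positivity of the odds leaves $\mathcal O_{\mathcal H}=\{\pm g^*\}$.

### C. Case 3: Mixed-class N-tuples

Here $G=\prod_j(1+r_j)-1-\prod_jr_j$. A symmetry permutes the real projective roots of the degree-$N$ form $G(r,\dots,r)$. These are $0$, $\infty$ and, for odd $N$, $-1$. There are no others, by the inequality $(1-x)^N+x^N<1$ on $(0,1)$ and the symmetry $r\mapsto1/r$.

A symmetry that sends some positive number to a positive number must therefore preserve the arc $(0,\infty)$. So $m(r)=cr^{\pm1}$ with $c>0$. Comparing the monomials of degrees one and two gives $c=1$, and $\mathcal O_{\mathcal H}=\{\pm g^*\}$.

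### D. Case 4: Not-all-negative N-tuples

Here $G=\prod_jq_j-1$ with $q_j=1+r_j$. As in Case 2, every symmetry has the form $q\mapsto\pm q^{\pm1}$. Only the identity sends a point of $(1,\infty)$ into that interval, so $\mathcal O_{\mathcal H}=\{g^*\}$.

Applying these computations to $\bar{\mathcal H}$ and using (1) gives the following.

**Corollary 1.** *Let $N\ge3$, and let $\mathcal H$ have at least two components. Under the assumptions of Section III-C, with probability at least $1-\delta$, the excess error $R(\hat g)-R(g^*)$ in Cases 1 and 4 is at most the right side of (5). In Cases 2 and 3, the same holds for one of $\pm\hat g$.*

If the classes are unbalanced and the majority class is known, the sign can be chosen by comparing the mean of $\sigma(\hat g)$ on unlabeled data with $1/2$.

Pairs behave differently. For $N=2$, Theorems 1 and 2 leave a continuum of alternatives to every bounded $g^*$. Mixed-class pairs, for example, cannot distinguish $g^*$ from any $g^*+c$.

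## V. Risk Correction

### A. General risk formulation

In the middle regime of Table I, Theorem 4 shows that the selection must be restricted further. Let $\mathcal U$ be a class of functions of the form $\sum_{E\in\mathcal H}u_E(x_E)$, bounded by $C_u$ and of pseudo-dimension at most $D'$.

Suppose $n_u$ independent unlabeled points from $p$ are available, and put $n=\min\{n_b,\lfloor n_u/N\rfloor\}$. For each $i\le n$, toss a fair coin $\zeta_i\in\{0,1\}$. Let $W_i$ be the $i$-th tuple if $\zeta_i=1$, and the $i$-th group of $N$ unlabeled points otherwise. Let $(\bar g,\bar u)$ minimize over $\mathcal G\times\mathcal U$
$$\bar R(g,u)=\frac1n\sum_{i=1}^n\Big[\sigma\big(\log F(g(W_i))+u(W_i)\big)-\zeta_i\Big]^2.$$

### B. Consistency guarantee

**Theorem 5.** *Suppose some block is exposed, $\mathcal G$ is as in Section III-C, $g^*\in\mathcal G$, and $\log(s/Z)\in\mathcal U$. Then $\operatorname{dist}(\bar g,\mathcal O_{\mathcal H})\to0$ in probability as $n\to\infty$. Under (S), with probability at least $1-\delta$,*
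$$\operatorname{dist}(\bar g,\mathcal O_{\mathcal H})\le K\sqrt{\frac{(D+D')\log n+\log(1/\delta)}{n}},$$
*where $K$ depends only on $C_u$ and the quantities in Lemma 2. Condition (S) holds in all four cases of Section IV.*

The proof is in Appendix G. With such a model, these four tasks tolerate interactions among any $N-1$ members.

## VI. Conclusion

The effect of selection bias on N-tuples learning is decided by two containments. Identification depends on whether the blocks lie inside interactions, and model-free learning depends on whether they lie inside connected components. In both cases the remaining ambiguity is an explicit orbit. The results are theoretical. The stability constant comes from a compactness argument and is not explicit, and we make no claim about the cost of minimizing (4).

## Appendix

We repeatedly use that a polynomial which vanishes almost surely at independent atomless random variables is zero.

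### A. Proof of Lemma 1

Write $P=G_B$ and $B=[k]$. Let $\Sigma$ be the support of $(A,A')$ in $(0,\infty)^2$. Let $V$ be its Zariski closure in $\mathbb C^2$, with coordinates $z=(a,b)$. By continuity, the identity
$$\prod_{|\omega|\text{ even}}P(a^\omega)\prod_{|\omega|\text{ odd}}P(b^\omega)=\prod_{|\omega|\text{ odd}}P(a^\omega)\prod_{|\omega|\text{ even}}P(b^\omega)\tag{6}$$
holds for all $z^0,z^1\in\Sigma^k$. It therefore holds for all $z^0,z^1\in V^k$.

Since $A$ is atomless, $a$ is nonconstant on some irreducible component $C$ of $V$. Then $a(C)$ is cofinite in $\mathbb C$, and $\Sigma\cap C$ is Zariski dense in $C$.

Call a zero of $P$ *regular* if every $\partial_jP$ is nonzero there. The polynomial $P$ is irreducible and divides no nonzero polynomial that omits a variable. This gives:

(Z) The regular zeros are Zariski dense in $\{P=0\}$. They remain so after removing the zeros of finitely many nonzero polynomials that each omit a variable.

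*Step 1: if $z^0\in V^k$ and $a^0$ is a regular zero, then $P(b^0)=0$.*

Let $z^1$ vary over the irreducible variety $C^k$. The left side of (6) vanishes, so some factor on the right vanishes identically. This factor cannot be $P(a^\omega)$ with $|\omega|$ odd. Since $a(C)$ is infinite, that would make $P$ vanish on a coordinate line through $a^0$, contradicting regularity. Hence $P(b^\omega)\equiv0$ on $C^k$ for some $\omega$ with $|\omega|$ even.

By (Z), some $z^0\in C^k$ has $a^0$ a regular zero. If $b$ were constant on $C$, its value would be positive because $C$ meets $\Sigma$. For this $z^0$ we would then have $P(b^\omega)>0$, a contradiction. Thus $b(C)$ is infinite.

Returning to a general $z^0$, it follows that $P(b^\omega)=0$ for all $b^1\in\mathbb C^k$. Taking $b^1=b^0$ proves the claim. Both projections of $C$ are infinite, so the claim also holds with $a$ and $b$ exchanged.

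*Step 2: $C$ is the graph of a Möbius map.*

The set $U=\{(z_2,\dots,z_k)\in C^{k-1}:\partial_1P(b_2,\dots,b_k)\ne0\}$ is nonempty and Zariski open. By Chevalley's theorem, its image under $a$ contains $\{Q\ne0\}$ for some nonzero polynomial $Q(a_2,\dots,a_k)$.

Consider the first coordinates of the regular zeros with $Q\ne0$. They form a constructible set, which is infinite by (Z) and hence cofinite. Fix $a_1$ in this set, complete it to such a zero, and lift $(a_2,\dots,a_k)$ to $U$. By Step 1, every $(a_1,b_1)\in V$ satisfies $P(b_1,b_2,\dots,b_k)=0$, and this equation has only one solution $b_1$.

So all but finitely many fibers of $V$ over $a$ contain at most one point. By symmetry, the same holds over $b$. In particular, $C$ is an irreducible curve $\{H=0\}$. In characteristic zero, its generic fibers have $\deg_bH$ and $\deg_aH$ points, so both degrees equal one. Thus $C$ is the graph of a Möbius map $m$.

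The map $m$ is real because $C$ has infinitely many real points. Apart from finitely many values of $a$, all of $V$ lies on $C$. Since $A$ is atomless, $A'=m(A)$ almost surely.

*Step 3: $m\in\Gamma_B$.*

The left side of (3) is a nonzero multiaffine polynomial. By Step 1 and (Z), it vanishes on $\{P=0\}$, so $P$ divides it. Since $P$ has degree one in every variable, the quotient is constant. ∎

### B. Proof of Theorem 1

Suppose $p_{g,s'}=p_{g^*,s}$. Then $\Phi(g)-\Phi(g^*)$ is almost everywhere a sum of functions of the $x_E$, $E\in\mathcal H$. For an exposed block $B$, the operator $\Delta_B$ annihilates these functions and the terms of the other blocks. Lemma 1 gives $e^g=m_B(e^{g^*})$ with $m_B\in\Gamma_B$. The maps $m_B$ agree at infinitely many points, so they coincide, and $g\in\mathcal O_{\mathcal H}$.

Conversely, let $g\in\mathcal O_{\mathcal H}$ and put $s'=s\prod_BF_B(g^*)/F_B(g)$. For an exposed block, (3) shows that the ratio is a product of positive functions of single members. For any other block, the ratio is a function of some $x_E$. Hence $s'$ is an $\mathcal H$-selection, and it gives the same density. ∎

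### C. Proof of Theorem 2

*Part 1.* Differentiate (3) along the vector field $\beta+\alpha r-\gamma r^2$ and compare coefficients. This identifies the Lie algebra of $\Gamma_B$ with the space of relations
$$\beta\chi^\uparrow+\alpha w\chi+\gamma\chi^\downarrow=\lambda\chi.\tag{7}$$
A real algebraic group is finite exactly when its Lie algebra is zero, which proves the rank test.

A nonzero relation with $\beta\gamma=0$ restricts $\mathcal Y_B$ as follows:

- If $\beta\ne0=\gamma$, it is closed under lowering labels.
- If $\gamma\ne0=\beta$, it is closed under raising labels.
- If $\beta=\gamma=0$, then $w$ is constant on it.

Suppose the relations form a space of dimension at least two. It contains a nonzero relation with $\beta=0$ and one with $\gamma=0$. A nonempty set closed in both directions is the whole cube, which is not a block. So $w$ has a constant value $k$ on $\mathcal Y_B$, with $0<k<|B|$. Evaluating (7) at weights $k\pm1$ forces $\beta=\gamma=0$, and then $\lambda=\alpha k$, in every relation. This contradicts the assumed dimension.

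For $|B|=2$, the homogenized $G_B$ is a bilinear form. Its antisymmetric part is invariant under $SL_2(\mathbb R)$, and its symmetric part is invariant under a one-parameter subgroup. So $\Gamma_B$ is infinite.

*Part 2.* Here $\chi^\uparrow=(N-w)\chi(w+1)$ and $\chi^\downarrow=w\chi(w-1)$. A nonzero relation with $\beta=\gamma=0$ exists exactly when a single count is allowed.

If $\beta\ne0=\gamma$, the allowed counts are $0,\dots,k$ with $1\le k<N$. Such a relation exists exactly when $\chi^\uparrow$ is affine on these counts. Its values are $N-w$ for $w<k$ and $0$ at $k$, so this means $k=1$. The case $\gamma\ne0=\beta$ is symmetric.

Now let $\beta\gamma\ne0$, and let $k$ be an excluded count adjacent to an allowed one. By (7), $0<k<N$, both $k\pm1$ are allowed, and $\beta(N-k)+\gamma k=0$. Hence $k$ is the only excluded count and $\beta\gamma<0$.

Put $L(w)=\beta(N-w)+(\alpha+\gamma)w-\lambda$. By (7), $L(k-1)=\beta(N-k+1)$ and $L(k+1)=\gamma(k+1)$. These have opposite signs, so the only zero of $L$ lies in $(k-1,k+1)$. But (7) also gives $L(w)=0$ at every count with $|w-k|\ge2$. Such a count exists because $N\ge3$, a contradiction.

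*Part 3.* A map $m\in\Gamma_{\mathcal H}$ that contributes to the orbit sends a dense subset of the arc $[0,\infty]$ into that arc. By continuity and finite order, it maps the arc onto itself. So $m(r)=cr^{\pm1}$ with $c>0$.

If the exponent is $-1$, comparing monomials in (3) gives $\mathcal Y_B=-\mathcal Y_B$ for every exposed block. That condition in turn implies $1/r\in\Gamma_{\mathcal H}$. For either exponent, therefore, $r\mapsto cr$ belongs to the finite group, and $c=1$. ∎

### D. Proof of Lemma 2

Both $\mathcal D(g)$ and the distance depend only on the joint law of $(g^*(X),g(X))$. All joint laws with a given first marginal $\mu$ can be realized on $(\mathbb R\times[0,1],\mu\otimes{\rm Leb})$. We work on this space, which gives the stated dependence of $K$.

Orthogonality of the Hoeffding components yields
$$\|\Delta_T\psi\|^2=2^{|T|}\sum_{U\supseteq T}\|\psi_U\|^2.\tag{8}$$
The first and second derivatives of $\Phi$ are bounded, being means and covariances of indicators.

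*Step 1: convergence to the orbit.*

Let $\mathcal D(g_k)\to0$. Along a subsequence, the laws of $(g^*,g_k)$ converge weakly on $[-C_g,C_g]^2$. By (8), the exponential of the limiting pair satisfies the hypothesis of Lemma 1 for every exposed block. So the limit is carried by the graph of $\phi(t)=\log m(e^t)$ for some $m\in\Gamma_{\mathcal H}$.

For bounded continuous $\tilde\phi$, we have $\|g_k-\tilde\phi(g^*)\|\to\|\phi-\tilde\phi\|_{L_2(\mu)}$. Such functions are dense in $L_2(\mu)$, so $g_k\to g^\circ:=\phi(g^*)$ in $L_2$. The argument applies to every subsequence, which proves the first assertion.

*Step 2: normalization.*

Suppose the inequality fails. Then some sequence has $\mathcal D(g_k)=o(\operatorname{dist}(g_k,\mathcal O_{\mathcal H}))$, with positive distances. By Step 1, we may assume $g_k\to g^\circ\in\mathcal O_{\mathcal H}$, where $g^\circ$ is bounded by $C_g$ and atomless. Put $r=e^{g^\circ}$.

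If $\Gamma_{\mathcal H}$ is finite, set $g_k^\circ=g^\circ$ and $\dot g=0$. Otherwise, let $m_\theta$ be its one-parameter subgroup. Near $\theta=0$, the curve $\log m_\theta(r)$ is smooth in $L_\infty$, with derivative $\dot g\ne0$ at $0$. By the inverse function theorem, there are points $g_k^\circ$ on this curve with $g_k-g_k^\circ\perp\dot g$ and $g_k^\circ\to g^\circ$ uniformly.

Put $d_k=g_k-g_k^\circ$, $\epsilon_k=\|d_k\|$ and $h_k=d_k/\epsilon_k$. Then $\epsilon_k\to0$ and $\mathcal D(g_k)=o(\epsilon_k)$. Pass to a subsequence with $h_k\rightharpoonup h$ weakly, so that $h\perp\dot g$. With $\mathbf e_j$ the $j$-th unit vector, define
$$a_{j,k}(\bar x)=h_k(x_j)\int_0^1\partial_j\Phi\big(g^\circ(\bar x)+u\,d_k(x_j)\mathbf e_j\big)\,du.$$

The increment $\Phi(g_k)-\Phi(g_k^\circ)$ is the sum of its one-coordinate increments, plus $O(\sum_{i<j}|d_k(x_i)d_k(x_j)|)$. This remainder has norm $O(\epsilon_k^2)$. Replacing the base point $g_k^\circ$ by $g^\circ$ costs $o(\epsilon_k)$. Also $\Pi\Phi(g_k^\circ)=\Pi\Phi(g^*)$, as in Appendix B. Therefore
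$$\Big\|\Pi\sum_ja_{j,k}\Big\|\to0,\qquad a_{j,k}=h_k(x_j)\big[\partial_j\Phi(g^\circ)+O(|d_k(x_j)|)\big].\tag{9}$$

We have $\mathbb E|h_kd_k|=\epsilon_k$. So the error terms in (9) tend to zero in $L_1$ while staying bounded in $L_2$, and they are weakly null. Taking weak limits gives
$$\Pi\sum_jh(x_j)\,\partial_j\Phi(g^\circ)=0.\tag{10}$$

*Step 3: $h=0$.*

For each exposed block $B$, (8) and (10) give
$$\Delta_B\sum_{j\in B}r(x_j)h(x_j)\,\frac{\partial_jG_B}{G_B}(r(x_B))=0\quad\text{a.s.}\tag{11}$$
Choose one such block and $i\in B$, and freeze every point except $x=x_i^0$. Equation (11) becomes $r(x)h(x)R_1(r(x))+R_0(r(x))=0$, with real rational functions $R_0,R_1$.

Here $R_1$ is an alternating sum of copies of $\partial_iG_B/G_B$. As a function of all the variables it is nonzero, because only the term $\omega=0$ has a pole along $G_B(r^0)=0$. So $R_1\not\equiv0$ for almost every choice of frozen points. It follows that $rh=v(r)$ almost surely for a real rational function $v$. Then (11) is an identity of rational functions for every exposed block.

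Let $\phi_\theta$ be the local flow of $v$ on a compact interval $J\subset(0,\infty)$ free of poles. By (11), $\Delta_B\log G_B(\phi_\theta(\cdot))$ has zero derivative in $\theta$. Apply Lemma 1 with $A$ uniform on $J$ and $A'=\phi_\theta(A)$. It shows that $\phi_\theta$ agrees on $J$ with an element of $\Gamma_{\mathcal H}$.

This element is determined by three values, so it depends smoothly on $\theta$. Thus $v$ lies in the Lie algebra of $\Gamma_{\mathcal H}$, and $h$ is a multiple of $\dot g$. Since $h\perp\dot g$, we get $h=0$.

*Step 4: the positions decouple.*

Let $\mathbb E_j$ average over $x_j$. By (9), weak convergence to zero and bounded convergence, $\|\mathbb E_ja_{j,k}\|\to0$.

Let $\Pi^{(j)}$ act on the coordinates other than $j$, keeping the components $U$ for which $U\cup\{j\}$ is exposed. It agrees with $\Pi$ on the kernel of $\mathbb E_j$. Hence $b_{j,k}=\Pi^{(j)}a_{j,k}$ satisfies $\|\sum_jb_{j,k}\|\to0$.

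The operator $\Pi^{(j)}$ is a finite signed sum of averages over coordinates other than $j$. So $b_{j,k}=h_k(x_j)[\Psi_j+O(|d_k(x_j)|)]$ for a fixed bounded function $\Psi_j$. For $i\ne j$,
$$\langle b_{i,k},b_{j,k}\rangle=\mathbb E[h_k(x_i)h_k(x_j)\Psi_i\Psi_j]+O(\epsilon_k)\to0,$$
because $h_k\otimes h_k\rightharpoonup0$. Consequently $\|b_{j,k}\|\to0$ for every $j$.

*Step 5: contradiction.*

Take $B$ and $i$ from (S). Write $G_B=P_0+r_iP_1$, where $P_0,P_1$ are nonzero and coprime. Define
$$\psi_{t,d}=\int_0^1\sigma\big(t+ud+\log(P_1/P_0)\big)\,du,\qquad\Omega(t,d)=\|\Pi^{(i)}\psi_{t,d}\|,$$
with $P_0,P_1$ evaluated at $(r(x_j))_{j\in B\setminus\{i\}}$. Then $\|b_{i,k}\|^2=\mathbb E[h_k^2\,\Omega(g^\circ,d_k)^2]$. The function $\Omega$ is continuous, its arguments stay in a compact set, and $\|h_k\|=1$. To contradict Step 4, it suffices to show that $\Omega$ never vanishes. Suppose $\Omega(t,d)=0$.

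Under (a), (8) gives $\Delta_{\{j\}}\psi_{t,d}=0$. Since $\psi_{t,d}$ is strictly increasing in $P_1/P_0$, this ratio does not depend on $r_j$. By coprimality, neither does $G_B$, which is false.

Under (b), (8) gives $\Delta_{B\setminus\{i\}}\psi_{t,d}=0$. The polynomial $P=P_0+e^tP_1$ is irreducible. It involves every variable of $B\setminus\{i\}$, since all coefficients are nonnegative.

- If $d\ne0$, then $\psi_{t,d}=d^{-1}\log(P'/P)$ with $P'=P_0+e^{t+d}P_1$. Cross-multiply as in (6). Then $P(r^0)$ divides a factor on the opposite side, and only $P'(r^0)$ involves all its variables. So $P\mid P'$.
- If $d=0$, then $\psi_{t,0}=e^tP_1/P$. In the alternating sum, only the term $\omega=0$ can have a pole along $P(r^0)=0$. So $P\mid P_1$.

In both cases $P$ divides $P_0$ and $P_1$, contradicting coprimality. ∎

### E. Proof of Theorem 3

We use the following form of [16, Theorem 11.4].

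**Lemma 3.** *Let $(W_i,\zeta_i)_{i\le n}$ be i.i.d. with $\zeta_i\in\{0,1\}$ and regression function $f^*$. Let $\widehat L$ be the empirical squared loss. Let $\mathcal F$ be a class of $[0,1]$-valued functions whose empirical $L_1$ covering numbers at radius $1/(40n)$ are at most $M$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mathbb E(f-f^*)^2\le2\big(\widehat L(f)-\widehat L(f^*)\big)+K_0\log(14M/\delta)/n,$$
*where $K_0$ is an absolute constant.*

For one fixed $f$, Bernstein's inequality gives the reverse estimate, with probability at least $1-\delta$:
$$\widehat L(f)-\widehat L(f^*)\le2\,\mathbb E(f-f^*)^2+K_0\log(1/\delta)/n.\tag{12}$$

Fix $I\in\bar{\mathcal H}$. For each pair of tuples, toss a fair coin $\zeta$. Let $W$ be the pair if $\zeta=1$, and its $I$-swap otherwise. Put $f_{g,I}=\sigma(\Lambda_{g,I})$. By Section III-B, the regression function is $f_{g^*,I}$. Swapping negates $\Lambda_{g,I}$, so the squared loss of $f_{g,I}$ is the $I$-th term of (4) for either outcome of the coin.

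The function $f_{g,I}$ is Lipschitz in $2N$ values of $g$. A bounded class of pseudo-dimension $D$ has empirical $L_1$ entropy $O(D\log(1/\epsilon))$ at radius $\epsilon$ [16, Theorem 9.4]. Hence $\log M\le KD\log n$.

Apply Lemma 3 to $\hat g$ and (12) to a fixed $g\in\mathcal G$, with a union bound over $I$. Sum over $I$ and use $\widehat R_{\rm sw}(\hat g)\le\widehat R_{\rm sw}(g)$. This gives
$$\sum_I\mathbb E(f_{\hat g,I}-f_{g^*,I})^2\le4\sum_I\mathbb E(f_{g,I}-f_{g^*,I})^2+K\,\frac{D\log n+\log(1/\delta)}n.$$

The density of $W$ relative to $p^{\otimes2N}$ lies between two positive constants, and all $\Lambda_{g,I}$ are uniformly bounded. So the sum on the right is at most $K\|g-g^*\|^2$. With $\psi=\Phi(\hat g)-\Phi(g^*)$, the left side is at least a positive constant times
$$\sum_I\|\Lambda_{\hat g,I}-\Lambda_{g^*,I}\|^2=4\sum_I\ \sum_{T\text{ meets }I\text{ and }I^c}\|\psi_T\|^2\ \ge\ 4\,\mathcal D(\hat g)^2,$$
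where $\mathcal D$ is defined using $\bar{\mathcal H}$.

A block meeting two components satisfies (S)(a) for $\bar{\mathcal H}$. Choose $g$ so that $\|g-g^*\|$ is within $n^{-1/2}$ of its infimum, and apply Lemma 2. ∎

### F. Proof of Theorem 4

Write $F=F^{\rm in}F^{\rm out}$, where $F^{\rm in}$ collects the blocks contained in a component. Put $s_0^{\rm out}=1$ and $s_1^{\rm out}=F^{\rm out}(g_0)/F^{\rm out}(g_1)$. By (3), the latter is a product of functions of single members.

Fix $i\in\{0,1\}$. We construct random selections for $g_i$ whose average imitates $F^{\rm in}(g_{1-i})$.

*Step 1: transmitting the constraint along a tree.*

In each component $I$, choose a rooted spanning tree whose edges lie inside interactions. Choose $\rho\in(0,1)$ with $\tanh(C_g/2)<\rho^N$.

Independently for each component, draw $Y\in\{\pm1\}^I$ uniformly among the words that satisfy all blocks contained in $I$. Give the root a noisy copy of $Y$, and give every other vertex a noisy copy of its parent's word. Each copying step flips each bit independently with probability $(1-\rho)/2$.

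Let $\xi_j$ be the word at vertex $j$, and let $k_j\le N$ be the number of copying steps leading to it. The law $\pi(\xi_1,\dots,\xi_N)$ is a product of strictly positive factors on vertices and tree edges. Define
$$Q(\bar x,\xi)=\pi(\xi)\prod_{j=1}^N\Big[1+\rho^{-k_j}\,\xi_j(j)\tanh\big(g_{1-i}(x_j)/2\big)\Big].$$
Each bracket is bounded away from zero.

Given $Y$, the bits $\xi_j(j)$ are independent with means $\rho^{k_j}Y_j$. Since $1+y\tanh(t/2)=2\sigma(yt)$, we obtain
$$\sum_\xi Q(\bar x,\xi)=c\,F^{\rm in}(g_{1-i}(\bar x))\tag{13}$$
for a constant $c>0$ independent of $i$.

*Step 2: hiding the words in the features.*

Partition $\mathcal X$ into $L$ cells of probability $1/L$. For every position $j$ and every cell, draw an independent uniform word indexed by the component of $j$. Let $\Xi_j(x)$ be the word assigned to the cell of $x$. Then
$$s_\Xi(\bar x)=s_i^{\rm out}(\bar x)\,Q\big(\bar x,\Xi_1(x_1),\dots,\Xi_N(x_N)\big)$$
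is an $\mathcal H$-selection. It is $\kappa_0$-bounded, with $\kappa_0$ depending only on $N$ and $C_g$.

By (13), the unnormalized density $q_\Xi=s_\Xi F(g_i)$ has mean
$$\bar q=c'\,F^{\rm out}(g_0)\,F^{\rm in}(g_0)\,F^{\rm in}(g_1),$$
which does not depend on $i$.

Values of $q_\Xi$ at tuples sharing no cell are independent. Hence $Z_\Xi=\int q_\Xi\,dp^{\otimes N}$ has mean $\bar Z=\int\bar q\,dp^{\otimes N}$ and variance $O(1/L)$. All these quantities lie between positive constants. For $n_b$ tuples no two of which share a cell, it follows that
$$\mathbb E_\Xi\prod_{l=1}^{n_b}\frac{q_\Xi(\bar x_l)}{Z_\Xi}=\prod_{l=1}^{n_b}\frac{\bar q(\bar x_l)}{\bar Z}+o(1),$$
uniformly as $L\to\infty$. The remaining samples have probability $O(1/L)$.

So the sample laws for $i=0$ and $i=1$, averaged over $\Xi$, converge in total variation to the same limit. This proves the testing bound.

If no block meets two components, take $g_1=-g_0$. The error rates of any fixed classifier under these two scores sum to one, which gives the last assertion. ∎

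### G. Proof of Theorem 5

By (2), the regression function of $\zeta$ on $W$ is $\sigma(\log F(g^*)+u^*)$, with $u^*=\log(s/Z)$. It belongs to the fitted class, for which $\log M\le K(D+D')\log n$.

The density of $W$ relative to $p^{\otimes N}$ is at least $1/2$, and all arguments of $\sigma$ are bounded. So Lemma 3 gives, with probability at least $1-\delta$,
$$\|\log F(\bar g)-\log F(g^*)+\bar u-u^*\|^2\le K\,\frac{(D+D')\log n+\log(1/\delta)}n.$$
The projection $\Pi$ annihilates $\bar u-u^*$ and the single-member terms of $\log F-\Phi$. Hence $\mathcal D(\bar g)^2$ obeys the same bound. Lemma 2 yields both consistency and the rate.

It remains to check (S)(b) in the four cases. Set $r_1=a>0$. In Cases 1 and 2, and in Case 4 written in the variables $q_j$, the resulting polynomial has the irreducible form noted in Section IV. In Case 3, its constant coefficient is $a$, its top coefficient is $1$, and all others are $1+a$. A factorization over two sets of variables would force $a=(1+a)^2$, which is impossible. ∎
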